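# On the Optimal Approximation Ratio for Minimum Enclosing Balls and Strongly Convex Constraints in a Stream

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum enclosing ball problem is considered for a stream of points in $\mathbb R^d$, with one pass and memory polynomial in $d$. The best achievable approximation ratio has been known to lie between $(1+\sqrt2)/2\approx1.2071$ and $1.22$. We show that it is exactly $2/\sqrt e\approx1.2131$. We treat each point as a strongly convex constraint, and propose a deterministic algorithm that takes damped gradient steps on violated constraints. It stores $O(\epsilon^{-2})$ vectors and has ratio $2/\sqrt e+\epsilon$. Conversely, any fixed smaller ratio requires memory exponential in $d$, even for a randomized algorithm that reports only the radius. Both results are proved for arbitrary nonnegative, smooth and strongly convex constraints, for which we find the optimal ratio as a function of the condition number.

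## I. Introduction

Finding the minimum enclosing ball (MEB) of a point set is a basic problem of geometric optimization. In its streaming version, points $p_1,\dots,p_T\in\mathbb R^d$ arrive one at a time and cannot be revisited. An algorithm has to report a ball that contains all of them. Its approximation ratio is the worst case ratio of the reported radius to the smallest possible one. Ratio $1+\epsilon$ can be achieved with $O(1/\epsilon)$ passes [1], or with one pass and memory exponential in $d$ [2]. In high dimensions, the question is what one pass and polynomial memory can achieve.

A ratio of $3/2$ was obtained by Zarrabi-Zadeh and Chan [3], storing a single ball. Agarwal and Sharathkumar [4] improved this to $(1+\sqrt3)/2+\epsilon$, storing $O(\epsilon^{-3}\log(1/\epsilon))$ points. They also proved that no fixed ratio below $(1+\sqrt2)/2$ is possible with polynomial memory. Chan and Pathak [5] then showed that the algorithm of [4] has ratio less than $1.22$. More recently, the storage was reduced to $O(\epsilon^{-2}\log(1/\epsilon))$ points in [6]. To the best of our knowledge, the gap between $(1+\sqrt2)/2$ and $1.22$ has remained open.

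In this paper, we close the gap. Our algorithm's update step uses an idea from constrained online convex optimization. Vaze [7] considers smooth and strongly convex constraints that change with time, and responds to a sufficiently infeasible action with a damped gradient step on the constraint alone. Extending a lemma of [8], he observes that this step contracts the distance to *every* point where the constraint function is small enough [7, Corollary 4]. Local information therefore gives progress towards an optimizer that is unknown and possibly far away. In [7], this is used to bound the dynamic regret by the path-length of the optimizers.

We use the same contraction to maintain an action together with a lower bound on the optimal value, which we call the level. We also feed the algorithm's earlier lower bounds back to it as constraints. As a result, stored actions $c_i,c_j$ with levels $s_i\le s_j$ satisfy, up to a small error,
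$$\|c_i-c_j\|^2\le s_j-s_i .$$
The extremal configuration for these inequalities is the Wiener spiral, the curve in Hilbert space whose increments are orthogonal. We solve the resulting covering problem on this curve exactly. We then show that an adversary can force the same configuration on any algorithm with small memory.

**Our contributions.**

- For streaming MEB, we give a deterministic algorithm with ratio $2/\sqrt e+\epsilon$ that stores $O(\epsilon^{-2})$ vectors.
- We show that ratio $2/\sqrt e-\eta$, for any fixed $\eta>0$, needs $\exp(\Omega(d))$ bits. Thus, neither of the previously known bounds is tight.
- We prove both results for constraints with any condition number $\kappa\ge1$. The optimal ratio is the number $\rho(\kappa)$ defined in (2), and MEB is a special case of $\kappa=1$.

*Notation:* $\|\cdot\|$ denotes the Euclidean norm, or the norm of $L^2[0,1]$, and $\langle\cdot,\cdot\rangle$ the corresponding inner product. Logarithms are natural.

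## II. System Model

For $\kappa\ge1$, let $\mathcal G_\kappa$ be the set of differentiable functions $g:\mathbb R^d\to[0,\infty)$ such that, for all $x,y$,
$$\|y-x\|^2\le g(y)-g(x)-\langle\nabla g(x),y-x\rangle\le\kappa\|y-x\|^2. \tag{1}$$
Nonnegative functions that are $\nu$-strongly convex and $L$-smooth belong to $\mathcal G_{L/\nu}$ after multiplication by $2/\nu$.

In each slot $t=1,\dots,T$, a function $g_t\in\mathcal G_\kappa$ arrives. Let
$$F_t(x)=\max_{1\le j\le t}g_j(x),\qquad r^\star=\min_x\sqrt{F_T(x)}.$$
After slot $T$, the algorithm reports a point $z$ and a number $U\ge0$ such that $g_t(z)\le U^2$ for all $t$. It has approximation ratio $R$ if $U\le Rr^\star$ on every stream. With $g_t(x)=\|x-p_t\|^2\in\mathcal G_1$, this is exactly the MEB problem, with center $z$ and radius $U$.

*Information structure:* During slot $t$, the algorithm may evaluate $g_t$ and $\nabla g_t$ at points of its choice. Afterwards, $g_t$ is unavailable. The algorithm knows $\kappa$, and is given the minimizer of $g_1$, which for MEB is just $p_1$. It does not need to know $T$ or any bound on $r^\star$.

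**Remark 1.** Access to the minimizer of $g_1$ is unavoidable: if $T=1$ and $\min g_1=0$, any algorithm with a finite ratio must output that point.

For the lower bound, we allow more. The algorithm sees all of $g_t$ during slot $t$, knows $t$ and $T$, and has free access to randomness and computation. Its only restriction is that it carries at most $S$ bits from one slot to the next.

To define the optimal ratio, let $Y>1$ and $\rho=\rho(\kappa)$ be given by
$$\int_1^Y\frac{\big((\kappa-1)y+\kappa+1\big)^2}{y}\,dy=2\kappa^3,\qquad \rho=\frac{\kappa+1}{Y}. \tag{2}$$
The integral increases continuously from $0$ to $\infty$ with $Y$, so $Y$ exists and is unique. For $\kappa=1$, the equation reads $4\log Y=2$, and hence
$$\rho(1)=2/\sqrt e.$$
As $\kappa\to\infty$, we have $Y\sim2\sqrt\kappa$ and $\rho\sim\sqrt\kappa/2$.

## III. Algorithm

Fix $0<\epsilon\le1$, and let
$$\alpha=\frac{\epsilon}{4\kappa},\qquad \gamma=\frac{\epsilon^2}{16\kappa},\qquad \theta=\frac1{256\kappa^3}.$$
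Algorithm 1 holds an action $a$, a level $s\ge0$, and a list $\mathcal L$ of *records*. A record $(c,\sigma)$ is a saved value of $(a,s)$. Its *record function* is $x\mapsto\sigma+\|x-c\|^2$, which will be a lower bound on $F_t$. We call a function $h$ *violated* if $h(a)>(1+\epsilon)s$. There are two cases in slot $t$.

In case i), $g_t$ is not violated. It is then discarded, since smoothness and its small value at $a$ bound it from above everywhere.

In case ii), $g_t$ is violated. The algorithm takes a damped gradient step on $g_t$ and raises the level. It continues with such steps, on $g_t$ or on a record function, until none of them is violated. The result is saved as a new record, and records with very small levels are deleted.

The output is computed from the convex function
$$\Phi(x)=\max_{(c,\sigma)\in\mathcal L}\left[\max\left\{\sqrt{(1+\epsilon)\sigma},\ \frac{\sqrt s}{4\kappa}\right\}+\sqrt\kappa\,\|x-c\|\right]. \tag{3}$$
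For MEB, minimizing $\Phi$ amounts to finding the smallest ball that encloses $|\mathcal L|$ given balls.

**Algorithm 1**

```
 1: a ← argmin g_1,  s ← g_1(a),  L ← {(a, s)}
 2: for t = 2, ..., T do
 3:     if g_t(a) > (1+ε)s then
 4:         H ← {g_t} ∪ {record functions of L}
 5:         while some h in H has h(a) > (1+ε)s do
 6:             (a, s) ← ( a − (α/2)∇h(a),  s + (α/2)(h(a) − s) )
 7:         append (a, s) to L
 8:         while the second oldest record of L has level ≤ θs do
 9:             delete the oldest record of L
10: output a minimizer z of Φ, and U = Φ(z)
```

**Theorem 1.** *For any stream from $\mathcal G_\kappa$, Algorithm 1 takes $O(\kappa\epsilon^{-2}\log(2\kappa/\epsilon))$ gradient steps per slot and holds $O(\kappa\epsilon^{-2}\log(2\kappa))$ records. At the end of every slot $t$,*
$$s+\|x-a\|^2\le F_t(x)\le\Phi(x)^2\quad\text{for all }x, \tag{4}$$
*and*
$$\min_x\Phi(x)\le(\rho+2\kappa\epsilon)\sqrt s. \tag{5}$$

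Theorem 1 gives the first of our two main results.

**Theorem 2.** *Algorithm 1 has approximation ratio at most $\rho(\kappa)+2\kappa\epsilon$. In particular, for MEB it has ratio at most $2/\sqrt e+2\epsilon$ and stores $O(\epsilon^{-2})$ vectors.*

The second shows that $\rho(\kappa)$ cannot be improved.

**Theorem 3.** *Let $0<\eta\le1/5$, $k=\lceil4\kappa/\eta^2\rceil$ and $d\ge2k$. Let $T$ be a positive multiple of $k$ with*
$$T\le\frac1{24}\exp\left(\frac{\eta^2d}{16\kappa\rho^2}\right).$$
*Suppose that, on every stream of $T$ functions from $\mathcal G_\kappa$, a randomized algorithm outputs a number $U\in[r^\star,(\rho-\eta)r^\star]$ with probability at least $2/3$. Then it uses $S\ge T/(8k^3)$ bits. For $\kappa=1$, this holds even if only MEB instances are allowed.*

Taking the largest permitted $T$ gives $S\ge\exp(\Omega(d))$ for fixed $\kappa$ and $\eta$. Theorem 3 is proved in Section V.

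**Remark 2.** Theorem 2 counts vectors, while Theorem 3 counts bits. For MEB, the threshold is the same if both count bits. Let the points have integer coordinates in $[-B,B]$, and let $\epsilon$ be a power of $1/2$. By (11) below, the level is at least $\gamma$ after the very first step, and grows by a factor of at least $1+\gamma$ per step. It never exceeds $dB^2$, so the whole stream causes $O(\epsilon^{-2}\log(2dB/\epsilon))$ steps. After $m$ steps, all stored coordinates are multiples of $\alpha^m$ and all levels are multiples of $(\alpha/2)^{2m}$. Hence the state can be stored exactly in $d\cdot\mathrm{poly}(1/\epsilon,\log(2dB))$ bits. In the other direction, the points used in Section V have norm at most $2$, and the gap in $r^\star$ established there survives scaling by a sufficiently large multiple of $\sqrt d$ and rounding.

*Proof of Theorem 2.* The right inequality in (4) gives $g_t(z)\le\Phi(z)^2=U^2$ for every $t$, so the output is valid. The left inequality, evaluated at the minimizer of $F_T$, gives $\sqrt s\le r^\star$. Therefore (5) implies $U\le(\rho+2\kappa\epsilon)r^\star$. Each record consists of one vector and one number. ∎

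Before proving Theorem 1, we relate its ingredients to earlier work. The algorithms of [4], [6] also maintain a sequence of growing balls and enclose their union, and inequalities of the form (9) below drive the analysis in [5]. Algorithm 1 obtains them from gradient steps, without storing a coreset. Gradient-type steps for offline MEB appear in [1], and line 6 can also be read as an averaging of quadratic lower bounds, as in [9]. The comparison argument in Lemma 8 is the standard one behind Kirszbraun's theorem [10]. Hiding one point among many nearly orthogonal ones is the device behind the lower bound of [4]. The exact constant comes from two further steps: solving the covering problem on the whole Wiener spiral [11], and hiding a point at every stage of that spiral.

We begin with the contraction property. Inequality (8) is the version of [7, Corollary 4] that we need, with the dependence on $h(x)$ kept explicit.

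**Lemma 4.** *Let $h\in\mathcal G_\kappa$ and $a'=a-\frac\alpha2\nabla h(a)$. For all $x$,*
$$\|\nabla h(a)\|^2\le4\kappa h(a), \tag{6}$$
$$\sqrt{h(x)}\le\sqrt{h(a)}+\sqrt\kappa\,\|x-a\|, \tag{7}$$
$$\|x-a'\|^2\le(1-\alpha)\|x-a\|^2+\alpha\big(h(x)-h(a)\big)+\alpha^2\kappa h(a). \tag{8}$$

*Proof.* The upper bound in (1) gives
$$0\le h\Big(a-\frac{\nabla h(a)}{2\kappa}\Big)\le h(a)-\frac{\|\nabla h(a)\|^2}{4\kappa},$$
which is (6). Using (6) in the same upper bound,
$$h(x)\le h(a)+2\sqrt{\kappa h(a)}\,\|x-a\|+\kappa\|x-a\|^2,$$
which is (7). Finally,
$$\|x-a'\|^2=\|x-a\|^2+\alpha\langle\nabla h(a),x-a\rangle+\tfrac{\alpha^2}4\|\nabla h(a)\|^2.$$
By the lower bound in (1), the inner product is at most $h(x)-h(a)-\|x-a\|^2$. Together with (6), this proves (8). ∎

Number all records, including the deleted ones, in order of creation as $(c_1,s_1),(c_2,s_2),\dots$. Levels never decrease, and between slots $(a,s)$ is the newest record. Three properties follow directly from the pseudo code.

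**(R1)** If record $i$ is in the list when record $j>i$ is created, then the exit condition of line 5 gives
$$\|c_i-c_j\|^2\le(1+\epsilon)s_j-s_i. \tag{9}$$

**(R2)** If $j$ is the newest record at the end of slot $t$, then $g_t(c_j)\le(1+\epsilon)s_j$.

**(R3)** Once some record has been deleted, the oldest record in the list has level at most $\theta s$.

We prove the parts of Theorem 1 separately in Lemmas 5, 6 and 8.

**Lemma 5.** *Every record function created up to slot $t$ is at most $F_t$ everywhere. Each slot has at most $1+\log(1/\gamma)/\log(1+\gamma)$ steps, and ends with at most $2+\log(1/\theta)/\log(1+\gamma)$ records in the list.*

*Proof.* We use induction on $t$. For $t=1$, the claim follows from (1), since $\nabla g_1(c_1)=0$. Nothing changes in case i), so consider a slot in case ii).

Let $G$ be the pointwise maximum of the functions in $H$. All of these functions belong to $\mathcal G_\kappa$, and $G\le F_t$ by induction. We claim that, throughout the slot,
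$$s+\|x-a\|^2\le G(x)\quad\text{for all }x. \tag{10}$$
This holds initially, because the function of the newest record is in $H$.

Consider a step on $h$ from $(a,s)$ to $(a',s')$, and put $v=h(a)-s$. Since $h$ is violated,
$$v>\frac{\epsilon}{1+\epsilon}h(a)\ge\frac\epsilon2h(a)=2\alpha\kappa h(a).$$
Using (8), (10) and $h\le G$, we get
$$\begin{aligned}
s'+\|x-a'\|^2&\le s+\frac{\alpha v}2+(1-\alpha)\big(G(x)-s\big)+\alpha\big(G(x)-h(a)\big)+\alpha^2\kappa h(a)\\
&=G(x)-\frac{\alpha v}2+\alpha^2\kappa h(a)\ \le\ G(x).
\end{aligned}$$
This proves (10). The same bound on $v$ gives
$$s'\ge s+\gamma h(a)\ge(1+\gamma)s. \tag{11}$$

Let $a^\circ$ be the action at the start of the slot. By (R1), no record function is violated at that time. Thus, the first step is on $g_t$, and $G(a^\circ)=g_t(a^\circ)>0$. By (11), the level after that step is at least $\gamma g_t(a^\circ)$. By (10) with $x=a^\circ$, it never exceeds $g_t(a^\circ)$ during the slot. Hence (11) bounds the number of steps as claimed. When the loop ends, (10) shows that the new record function is at most $F_t$.

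After the deletions, all records except possibly the oldest have levels in $(\theta s,s]$. Consecutive levels differ by a factor of at least $1+\gamma$, which bounds the size of the list. ∎

Lemma 5 gives the resource bounds and the left inequality in (4). Next, we show that $\Phi$ accounts for all discarded functions, including those whose records have been deleted.

**Lemma 6.** *At the end of slot $t$, $F_t(x)\le\Phi(x)^2$ for all $x$.*

*Proof.* We first show, by induction on $j$, that
$$\|c_i-c_j\|\le2\sqrt{s_j}\quad\text{for all }i<j. \tag{12}$$
If $i$ is in the list when $j$ is created, this follows from (9). Otherwise, let $m$ be the oldest record in the list at that time. Then $i<m<j$, and $s_m\le\theta s_j$ by (R3). By induction and (9),
$$\|c_i-c_j\|\le2\sqrt{s_m}+\sqrt{2s_j}\le(2\sqrt\theta+\sqrt2)\sqrt{s_j}\le2\sqrt{s_j}.$$

Now let $g$ be any function seen so far, and let $j$ be its record from (R2). If $j$ is still in the list, then (7) gives
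$$\sqrt{g(x)}\le\sqrt{(1+\epsilon)s_j}+\sqrt\kappa\,\|x-c_j\|\le\Phi(x).$$
Otherwise, let $m>j$ be the oldest record now in the list. By (7), (12) and (R3),
$$\sqrt{g(c_m)}\le\sqrt{2s_j}+2\sqrt{\kappa s_m}\le4\sqrt{\kappa\theta s}=\frac{\sqrt s}{4\kappa}.$$
Applying (7) at $c_m$, we again get $\sqrt{g(x)}\le\Phi(x)$. ∎

It remains to prove (5). For $\tau\in[0,1]$, let $w_\tau\in L^2[0,1]$ be the indicator function of $[0,\tau]$. This curve is the Wiener spiral, and it satisfies
$$\|w_\tau-w_{\tau'}\|^2=|\tau-\tau'|.$$
Let $u=1/Y=\rho/(\kappa+1)$, and define $\zeta\in L^2[0,1]$ by
$$\zeta(\tau)=\min\left\{1,\ \frac{\kappa-1+\rho/\sqrt\tau}{2\kappa}\right\},\qquad0<\tau\le1.$$
The function $\zeta$ is continuous and nonincreasing. It equals $1$ on $(0,u^2]$, and lies strictly between $0$ and $1$ on $(u^2,1]$. The next lemma says that $\zeta$ is the best center for the spiral.

**Lemma 7.**

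*a) For all $\tau\in[0,1]$, $\sqrt\tau+\sqrt\kappa\,\|\zeta-w_\tau\|\le\rho$, with equality if $\tau\ge u^2$.*

*b) We have $\rho>6/5$, and the inequality in a) remains true with $\sqrt\tau$ replaced by $\max\{\sqrt\tau,1/(4\kappa)\}$.*

*c) For every $x\in L^2[0,1]$, there is $\tau\in[u^2,1]$ with $\sqrt\tau+\sqrt\kappa\,\|x-w_\tau\|\ge\rho$.*

*Proof.* a) Let
$$\phi(\tau)=\|\zeta-w_\tau\|^2=\int_0^\tau(1-\zeta)^2+\int_\tau^1\zeta^2,$$
so that $\phi'=1-2\zeta$. Substituting $\tau=u^2y^2$ and using (2),
$$\phi(u^2)=\int_{u^2}^1\zeta(\tau)^2\,d\tau=\frac{u^2}{2\kappa^2}\int_1^Y\frac{((\kappa-1)y+\kappa+1)^2}{y}\,dy=\kappa u^2=\frac{(\rho-u)^2}\kappa.$$

On $[u^2,1]$, we have $\phi'(\tau)=(1-\rho/\sqrt\tau)/\kappa$, which is also the derivative of $(\rho-\sqrt\tau)^2/\kappa$. Hence $\kappa\phi(\tau)=(\rho-\sqrt\tau)^2$ on this interval. Since $\zeta$ is not an indicator function, $\phi$ never vanishes. Thus $\rho-\sqrt\tau$, which is positive at $\tau=u^2$, stays positive. This proves the equality.

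On $[0,u^2]$, we have $\phi'=-1$, so $\phi(\tau)=(\kappa+1)u^2-\tau$. By the Cauchy–Schwarz inequality,
$$\sqrt\tau+\sqrt{\kappa\phi(\tau)}\le\sqrt{\kappa+1}\,\sqrt{\tau+\phi(\tau)}=(\kappa+1)u=\rho.$$

b) Adding a) for $\tau=1/2$ and $\tau=1$, and using the triangle inequality,
$$2\rho\ge\sqrt{1/2}+1+\sqrt{\kappa/2}\ge1+\sqrt2.$$
So $\rho>6/5$, and consequently $u\ge1/(2\kappa)$. If $\sqrt\tau<1/(4\kappa)$, then $\tau<u^2$, and
$$\sqrt{\kappa\phi(\tau)}\le\sqrt{\kappa(\kappa+1)}\,u\le\Big(\kappa+\frac12\Big)u=\rho-\frac u2\le\rho-\frac1{4\kappa}.$$

c) Let $X$ be the random variable in $[u^2,1]$ with $\Pr(X\ge\tau)=\zeta(\tau)$ for $0<\tau\le1$. Then $\mathbb E\,w_X=\zeta$, and so
$$\mathbb E\|x-w_X\|^2=\|x-\zeta\|^2+\mathbb E\|\zeta-w_X\|^2.$$
Hence $\|x-w_\tau\|\ge\|\zeta-w_\tau\|$ for some $\tau\in[u^2,1]$. The equality in a) completes the proof. ∎

To transfer Lemma 7 to the records, we use two elementary facts. First, for probability weights $\lambda_i$ and points $y,y_i$ in a Hilbert space,
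$$\sum_i\lambda_i\|y-y_i\|^2=\Big\|y-\sum_i\lambda_iy_i\Big\|^2+\frac12\sum_{i,j}\lambda_i\lambda_j\|y_i-y_j\|^2. \tag{13}$$
Second, let $z$ minimize a finite maximum $\max_i(b_i+\sqrt\kappa\|x-y_i\|)$, and call $i$ *active* if it attains the maximum at $z$. Then $z$ lies in the convex hull of the active $y_i$. Otherwise, a small move towards the projection of $z$ on that hull would strictly decrease every active term.

**Lemma 8.** *At the end of every slot, (5) holds.*

*Proof.* If $s=0$, no step has been taken. There is then a single record, and $\Phi(a)=0$.

Otherwise, divide all points by $\sqrt s$ and all levels by $s$, so that $s=1$. By (9), any two records in the list satisfy
$$\|c_i-c_j\|^2\le|s_i-s_j|+\epsilon=\|w_{s_i}-w_{s_j}\|^2+\epsilon.$$
Let $z$ minimize $\Phi$, and write $z=\sum_i\lambda_ic_i$ as a convex combination over active records. Using (13) twice,
$$\begin{aligned}
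\sum_i\lambda_i\|z-c_i\|^2&=\frac12\sum_{i,j}\lambda_i\lambda_j\|c_i-c_j\|^2\\
&\le\frac12\sum_{i,j}\lambda_i\lambda_j\|w_{s_i}-w_{s_j}\|^2+\frac\epsilon2\\
&\le\sum_i\lambda_i\|\zeta-w_{s_i}\|^2+\frac\epsilon2.
\end{aligned}$$
Thus, some active $i$ has $\|z-c_i\|^2\le\|\zeta-w_{s_i}\|^2+\epsilon/2$.

Put $b=\max\{\sqrt{s_i},1/(4\kappa)\}\le1$. By Lemma 7 b), $\rho-b>1/5$ and
$$\sqrt\kappa\,\|z-c_i\|\le\sqrt{(\rho-b)^2+\frac{\kappa\epsilon}2}\le\rho-b+\frac{\kappa\epsilon}{4(\rho-b)}\le\rho-b+\frac{5\kappa\epsilon}4.$$
The inner maximum in (3) for this record is at most $b+\epsilon/2$. Since $i$ is active,
$$\Phi(z)\le\rho+\frac\epsilon2+\frac{5\kappa\epsilon}4\le\rho+2\kappa\epsilon.$$
This proves the lemma, and with it Theorem 1. ∎

## IV. Conclusions

We showed that the best approximation ratio for the minimum enclosing ball, with one pass and memory polynomial in the dimension, is $2/\sqrt e$. For nonnegative constraints with condition number $\kappa$, it is $\rho(\kappa)$. Damped gradient steps on violated constraints, followed by one convex program on the stored records, come arbitrarily close to these ratios. As in [4], the lower bound concerns algorithms that report a radius. We have not determined the best ratio when only a center is required, nor whether $\epsilon^{-2}$ stored vectors are necessary.

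## V. Proof of Theorem 3

We construct two random streams whose optimal values differ by a factor close to $\rho$, and show that an algorithm with small memory cannot distinguish them. We use two standard results.

- If $\xi$ is uniform on the unit sphere of $\mathbb R^m$, $\|y\|\le1$ and $0<\delta<1$, then $\Pr(|\langle\xi,y\rangle|>\delta)\le2e^{-m\delta^2/2}$ [12].
- By Pinsker's inequality [13], the total variation distance between the joint law of $(A,B)$ and the product of its marginals is at most $\sqrt{I(A;B)/2}$. Here $I$ is the mutual information in nats.

**Step 1: A finite spiral.** For $i=1,\dots,k$, let $r_i=\sqrt{i/k}$. Let $q_i\in\mathbb R^k$ have its first $i$ coordinates equal to $1/\sqrt k$, and the others equal to $0$. Define
$$\Psi(x)=\max_i\big(r_i+\sqrt\kappa\,\|x-q_i\|\big).$$
Map the $j$th basis vector of $\mathbb R^k$ to $\sqrt k\,(w_{j/k}-w_{(j-1)/k})$. This is a linear isometry into $L^2[0,1]$ that takes $q_i$ to $w_{i/k}$. Given $x$, apply Lemma 7 c) to its image, and let $i=\lceil k\tau\rceil$. Since $r_i\ge\sqrt\tau$ and $\|w_{i/k}-w_\tau\|\le1/\sqrt k$,
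$$\Psi(x)\ge\rho-\sqrt{\kappa/k}\ge\rho-\eta/2>1.$$

Let $x_0$ minimize $\Psi$. As $\Psi(x_0)>1\ge r_i$, we have $x_0\ne q_i$ for every active $i$. For these indices, let $n_i=(x_0-q_i)/\|x_0-q_i\|$. For the others, let $n_i$ be any unit vector.

Since $x_0$ is in the convex hull of the active $q_i$, a nontrivial nonnegative combination of the active $n_i$ is zero. Hence, for every $x$, some active $i$ has $\langle n_i,x-x_0\rangle\ge0$. It follows that
$$\max_i\big(r_i+\sqrt\kappa\,\langle n_i,x-q_i\rangle\big)\ge\Psi(x_0)\ge\rho-\eta/2\quad\text{for all }x\in\mathbb R^k. \tag{14}$$
Write $n_i=n_i^-+n_i^+$, where $n_i^-$ is supported on the first $i$ coordinates and $n_i^+$ on the remaining ones. Let $\beta_i=\|n_i^+\|$.

**Step 2: The streams.** Let $O$ be a uniformly random $d\times k$ matrix with orthonormal columns $o_1,\dots,o_k$. For a unit vector $v\in\mathbb R^d$, define
$$g_{i,v}(x)=\big(r_i+\sqrt\kappa\,\langle v,x-Oq_i\rangle\big)^2+\|x-Oq_i\|^2-\langle v,x-Oq_i\rangle^2.$$
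This is a nonnegative quadratic whose Hessian has eigenvalue $2\kappa$ along $v$ and $2$ in the orthogonal directions. Thus $g_{i,v}\in\mathcal G_\kappa$. For $\kappa=1$, it equals $\|x-p\|^2$ with $p=Oq_i-r_iv$, so the streams below are then MEB instances.

The stream has $k$ stages of $N=T/k$ slots each. Let $\Sigma_i$ be the unit sphere of the orthogonal complement of $o_1,\dots,o_i$. Given $O$, the stages are generated independently, and each has one of two types.

- In a *plain* stage $i$, we draw $\xi_1,\dots,\xi_N$ independently and uniformly from $\Sigma_i$. We present the functions $g_{i,v_l}$, $l=1,\dots,N$, for the unit vectors $v_l=On_i^-+\beta_i\xi_l$.
- A *planted* stage $i$ is the same, except that for a uniformly random index $J$, the vector $\xi_J$ is replaced by $\xi^\star=On_i^+/\beta_i$. Then $v_J=On_i$.

If $\beta_i=0$, which is the case for $i=k$, no replacement is made. The two types then coincide, and every $v_l$ equals $On_i$.

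For $0\le i\le k$, let $P_i$ be the law of the stream in which the first $i$ stages are plain and the others are planted.

**Step 3: The optimal values.** Under $P_0$, the stream contains $g_{i,On_i}$ for every $i$. For all $x\in\mathbb R^d$,
$$\sqrt{g_{i,On_i}(x)}\ge r_i+\sqrt\kappa\,\langle n_i,O^{\mathsf T}x-q_i\rangle.$$
So (14) gives $r^\star\ge\rho-\eta/2$, and the guarantee of the algorithm implies
$$P_0(U<\rho-\eta/2)\le1/3. \tag{15}$$

Under $P_k$, we evaluate all functions at $Oq_k$. For stage $i$, let $y=O(q_k-q_i)$. This vector is orthogonal to $o_1,\dots,o_i$, and $\|y\|^2=1-r_i^2$. Therefore $\langle v_l,y\rangle=\beta_i\langle\xi_l,y\rangle$.

Put $\delta=\eta/(2\rho\sqrt\kappa)$. Since $d-i\ge d/2$, the probability that any of these $T$ inner products exceeds $\delta$ in absolute value is at most $2Te^{-d\delta^2/4}\le1/12$. Outside that event, every function in the stream satisfies
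$$g_{i,v_l}(Oq_k)\le(r_i+\sqrt\kappa\,\delta)^2+1-r_i^2\le(1+\sqrt\kappa\,\delta)^2.$$
Then $r^\star\le1+\eta/(2\rho)$, and so $(\rho-\eta)r^\star<\rho-\eta/2$. Hence
$$P_k(U<\rho-\eta/2)\ge2/3-1/12. \tag{16}$$
By (15) and (16), the laws of $U$ under $P_0$ and $P_k$ are at total variation distance at least $1/4$.

**Step 4: Changing one stage.** We show that the laws of $U$ under $P_{i-1}$ and $P_i$ are at distance at most $\sqrt{S/(2N)}$. We may assume that $\beta_i>0$, and hence $i<k$.

Condition on the random coins of the algorithm, on $o_1,\dots,o_i$, and on the first $i-1$ stages. These data have the same law under $P_{i-1}$ and $P_i$. The first $i-1$ stages are plain, so their law given $O$ depends only on $o_1,\dots,o_{i-1}$. The remaining columns of $O$ therefore still form a uniformly random orthonormal system in the complement of $o_1,\dots,o_i$. In particular, $\xi^\star$ is uniform on $\Sigma_i$.

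Let $\xi_1,\dots,\xi_N$ now denote the vectors actually used in stage $i$. Let $M$ be the memory content after that stage, which is a function of these vectors. Under both laws, the vectors are independent and uniform on $\Sigma_i$, so $M$ has the same marginal law.

Under $P_i$, the memory $M$ is independent of $O$, and hence of $\xi^\star$. Under $P_{i-1}$, we have $\xi^\star=\xi_J$, where $J$ is independent of $(\xi_1,\dots,\xi_N)$. Therefore, under $P_{i-1}$,
$$I(M;\xi^\star)\le I(M;\xi_J\mid J)=\frac1N\sum_{l=1}^NI(M;\xi_l)\le\frac1N\,I(M;\xi_1,\dots,\xi_N)\le\frac SN.$$
The first inequality uses that $\xi_J$ is independent of $J$. The second uses the independence of the $\xi_l$, and the last holds because $M$ takes at most $2^S$ values. By Pinsker's inequality, the two laws of $(M,\xi^\star)$ are at distance at most $\sqrt{S/(2N)}$.

Under both laws, $O$ is conditionally independent of $M$ given $\xi^\star$, and has the same conditional distribution. The later stages are generated from $O$ by the same rule, and $U$ is a function of $M$ and those stages. Thus, $U$ is obtained from $(M,\xi^\star)$ by the same random map in both cases, which cannot increase the distance. Averaging over the conditioning proves the claim.

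Summing over the $k$ stages and using Step 3, we get $k\sqrt{S/(2N)}\ge1/4$. Hence
$$S\ge\frac N{8k^2}=\frac T{8k^3}.\qquad∎$$
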